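# The Sample Complexity of Efficient Multi-Instance Learning with Any Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiple-Instance Learning (MIL) each example is a bag of at most $r$ instances, labeled by a known function of the hidden instance labels. Sabato and Tishby showed that for an instance class of dimension $d$, the sample complexity of MIL grows like $d\ln r$. They also gave an efficient reduction from MIL with the Boolean OR to single-instance learning, which uses $\tilde O(dr^2/\epsilon^2)$ bags. In this work we determine the optimal sample complexity of such reductions. We give a polynomial-time reduction that uses $O((dr\ln r+\ln(1/\delta))/\epsilon)$ bags, under weaker assumptions and with a less accurate oracle. We prove that this is optimal up to a constant factor for black-box reductions, even if they make $\exp(d/\mathrm{polylog}(dr))$ calls to an exact error-minimization oracle. We then treat all Boolean bag functions. To each bag function we assign a geometric parameter $\kappa$, and show that the optimal sample complexity of an efficient reduction is $d\kappa/\epsilon$ up to logarithmic factors. It follows that an efficient black-box reduction exists if and only if the bag function is a linear threshold function with polynomially bounded integer weights.

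## 1. Introduction

Multiple-Instance Learning (MIL) was introduced by Dietterich et al. (1997). The learner receives labeled *bags* of *instances*, and must classify new bags from the same distribution. The label of a bag is obtained by applying a known *bag function* to the labels of its instances, which are not observed. In *classical* MIL the bag function is the Boolean OR. In *generalized* MIL it can be any function.

A basic question is how the difficulty of MIL relates to that of learning the same hypothesis class from single instances. When the instances in a bag are independent, Blum and Kalai (1998) reduced classical MIL to learning with one-sided random noise. Sabato and Tishby (2012) studied arbitrary distributions over bags and arbitrary hypothesis classes. Their statistical result is that if the instance class has VC-dimension $d$ and bags have size at most $r$, then the induced class of bag classifiers has VC-dimension $O(d\ln r)$. Their computational result is the following reduction. The terms are defined in Section 2.

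**Theorem 1 (Sabato and Tishby, 2012, Theorem 30)** *Let the instance class have pseudo-dimension $d$. Assume that the bag function is 1-Lipschitz in the infinity norm and lies between the average and the maximum, and that the bag class is compact on every sample. There is a polynomial-time algorithm which uses a one-sided single-instance learner with accuracy $1/(2r^2)$ and has the following guarantee. Given $m\ge10d\ln(er)$ bags from a realizable distribution, with probability $1-\delta$ its error is*
$$O\left(\sqrt{\frac{dr^2\ln(r)\ln^2(m)+\ln(2/\delta)}{m}}\right).$$

The statistical result is logarithmic in the bag size, while the efficient algorithm is quadratic in it. Later progress on Boosting does not close this gap. The algorithm of Theorem 1 boosts a weak learner whose guaranteed edge is of order $1/r$. For binary classes, the sample-optimal booster of Larsen and Ritzert (2022) turns this weak learner into an algorithm that uses $O((dr^2\ln r+\ln(1/\delta))/\epsilon)$ bags. To our knowledge this is the best bound for general classes that follows from earlier work. Other work on the computational side of MIL concerns specific classes, such as half-spaces with a margin (Goel and Klivans, 2019), or requires the output to be an instance classifier (Makhija and Saket, 2024). Sabato and Tishby also asked whether their assumptions on the bag function are necessary, and which other bag functions can be handled.

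In this work we settle the sample complexity of the reduction, and answer this question for reductions with Boolean bag functions. In the setting of Theorem 1 we give a polynomial-time algorithm that uses
$$O\left(\frac{dr\ln r+\ln(1/\delta)}{\epsilon}\right)$$
bags. It needs neither the Lipschitz assumption nor compactness, and it calls the single-instance learner with accuracy of order $1/r$ instead of $1/r^2$. We prove a matching lower bound for every learner that accesses the class only through an error-minimization oracle, unless it makes $\exp(d/\mathrm{polylog}(dr))$ calls. Thus, for reductions that work with any hypothesis class, efficiency costs a factor of exactly $\Theta(r)$ in the sample size.

For generalized MIL we define the *condition number* $\kappa$ of a bag function. It measures how close, in Hellinger distance, a mixture of positive label vectors can be to a mixture of negative ones. It is $\Theta(r)$ for OR, $\Theta(r^2)$ for Majority, and infinite for Parity. We show that $\tilde\Theta(d\kappa/\epsilon)$ bags are necessary and sufficient for an efficient reduction. Our lower bounds are unconditional, but they concern black-box learners only. They do not exclude better algorithms for a particular known class.

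Several of the ideas we use come from earlier work. Hatano and Warmuth (2003) showed that one-sided weak hypotheses can be boosted in a linear, rather than quadratic, number of rounds, and our first algorithm exploits the same effect. Our second algorithm combines multiplicative weights (Freund and Schapire, 1997) with random sparsification of a vote, as in Schapire et al. (1998). Lower bounds for learners that access a class through an optimization oracle were recently proved for other problems by Dughmi and Pour (2026), Okoroafor (2026) and Wu (2026). Like Dughmi and Pour, we hide a random target behind a fixed class. Our main task is to construct such a class with a small VC-dimension.

The paper is organized as follows. Section 2 gives the definitions. Section 3 presents the reduction for classical MIL, and Section 4 the reduction for generalized MIL. The lower bounds are in Section 5, and we conclude in Section 6. One technical proof is deferred to the appendix.

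## 2. Notations and Definitions

We write $[k]=\{1,\ldots,k\}$. The base 2 logarithm is $\log$, and $\mathrm{conv}$ denotes the convex hull. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

Let $\mathcal X$ be the domain of instances, let $r\ge2$, and let $R\subseteq[r]$ be the set of allowed bag sizes. A bag is a sequence $\bar{\mathbf x}=(x[1],\ldots,x[n])$ of instances with $n\in R$. Labels are in $\{0,1\}$, and the instance class is $\mathcal H\subseteq[0,1]^{\mathcal X}$. Its pseudo-dimension is the VC-dimension of the class of functions $(x,t)\mapsto\mathbb 1[h(x)\ge t]$, $h\in\mathcal H$. Given a bag function $\psi$, each $h$ induces a bag hypothesis $\overline h(\bar{\mathbf x})=\psi(h(x[1]),\ldots,h(x[n]))$. A distribution over labeled bags is *realizable* if some $h^*\in\mathcal H$ satisfies $\overline{h^*}(\bar{\mathbf X})=Y$ almost surely. Realizable samples are defined in the same way.

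A *query* is a finitely supported function $w:\mathcal X\to\mathbb R$. It represents the weighted instance sample in which $x$ has weight $|w(x)|$, and is labeled positive if $w(x)>0$. We write $\langle w,h\rangle=\sum_xw(x)h(x)$.

**Definition 2** *An oracle $\mathcal A$ that maps queries to members of $\mathcal H$ is* $\eta$-optimal *if for every query $w$ and every $h\in\mathcal H$,*
$$\langle w,\mathcal A(w)\rangle\ge\langle w,h\rangle-\eta\|w\|_1 .$$
*It is* one-sided-$\eta$-optimal *if this holds for every $h\in\mathcal H$ that vanishes wherever $w<0$. It is* exact *if it is $0$-optimal.*

Up to rescaling the range, these are Definitions 25 and 26 of Sabato and Tishby (2012). As they observe, an agnostic or one-sided PAC-learner implements the corresponding oracle with high probability, by resampling from the query. Our upper bounds therefore turn polynomial-time single-instance learners into polynomial-time MIL learners. Our lower bounds use the following permissive model, in which $\mathcal X$ is infinite.

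**Definition 3** *A* black-box $(m,Q)$-learner *for $(\psi,d,\epsilon,\delta)$ is a randomized algorithm that knows these parameters but not $\mathcal H$. It receives $m$ i.i.d. labeled bags and access to an oracle, and returns a bag classifier, which may itself call the oracle. Training and one prediction together always make at most $Q$ calls. For every $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC-dimension at most $d$, every exact oracle for $\mathcal H$ and every realizable distribution, the classifier must have error at most $\epsilon$ with probability at least $1-\delta$.*

The running time is unrestricted, and the learner may evaluate the hypotheses it receives on all of $\mathcal X$.

**The condition number of a bag function**

For $s,t\in[0,1]$, the Hellinger distance $\Delta(s,t)$ is given by
$$\Delta^2(s,t)=(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2 .$$
It is a metric, $\Delta^2$ is jointly convex, and
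$$(s-t)^2\le\Delta^2(s,t)\le2|s-t|. \tag{1}$$
For $s\in(0,1)$ we have $\Delta^2(t,s)\le(t-s)^2/(s(1-s))$. Hence, if $\hat s$ is the average of $T$ independent Bernoulli variables with mean $s\in[0,1]$, then
$$\mathbb E\,\Delta^2(\hat s,s)\le1/T. \tag{2}$$

**Definition 4** *Let $\psi:\{0,1\}^r\to\{0,1\}$ be non-constant, and let $P_y=\mathrm{conv}(\psi^{-1}(y))$. The* condition number *$\kappa(\psi)\in[\frac12,\infty]$ is defined by*
$$\frac1{\kappa(\psi)}=\min_{p\in P_1,\,q\in P_0}\ \max_{j\in[r]}\Delta^2(p_j,q_j).$$

For example, let $\psi(z)=\mathbb 1[\sum_jz_j\ge k]$ with $k\in[r]$. By convexity and symmetry the minimum is attained at constant vectors. Therefore
$$\kappa(\psi)=\Delta^{-2}\left(\tfrac kr,\tfrac{k-1}r\right)=\Theta\big(r\cdot\min\{k,\,r-k+1\}\big).$$
This is $\Theta(r)$ for OR and $\Theta(r^2)$ for Majority.

## 3. PAC-Learning for Classical MIL

In this section we improve Theorem 1. We construct a weak learner that has a constant edge and combines only $O(r)$ instance hypotheses.

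### 3.1 Background: Sample-Optimal Boosting

**Theorem 5 (Larsen and Ritzert, 2022, Theorem 1 with advantage $1/6$)** *Let $\mathcal U$ be a binary class of VC-dimension $V$. Suppose that a weak learner, given a fixed number of examples drawn from any distribution and labeled by the target, returns with probability bounded away from zero a member of $\mathcal U$ with error at most $1/3$. Then the target can be learned to error $\epsilon$, with probability $1-\delta$, from $O((V+\ln(1/\delta))/\epsilon)$ examples. The algorithm runs in polynomial time if the weak learner does.*

We apply this theorem on the domain of bags with $\overline{h^*}(\bar{\mathbf x})\in\{0,1\}$. By uniform convergence on samples of size $O(V)$, it suffices to give a procedure that, on any realizable sample, returns with probability at least $1/2$ a member of $\mathcal U$ with sample error at most $1/4$. The next lemma bounds $V$ for both of our procedures.

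**Lemma 6** *Let $\mathcal H$ have pseudo-dimension at most $d$, let $B,T\in\mathbb N$, and fix a $\{0,1\}$-valued function $F$. Let $\mathcal U$ consist of the classifiers $\bar{\mathbf x}\mapsto F(g(x[1]),\ldots,g(x[n]))$, where $g=\sum_{t\in[T]}\lfloor Bh_t\rfloor/B$ and $h_1,\ldots,h_T\in\mathcal H$. Then the VC-dimension of $\mathcal U$ is $O(dT\ln(rBT))$.*

**Proof** Suppose that $N\ge d$ bags are shattered. On their instances, $\lfloor Bh\rfloor$ is determined by the at most $NrB$ bits $\mathbb 1[h(x)\ge b/B]$, $b\in[B]$. Sauer's lemma gives $2^N\le(eNrB/d)^{dT}$. For $u=N/(dT)$ this reads $u\le\log(erBTu)$, so $u=O(\ln(rBT))$. ■

### 3.2 The Weak Learner

Assume that for all $n\in R$ and $z\in[0,1]^n$,
$$\frac1n\sum_jz_j\le\psi(z)\le\max_jz_j. \tag{3}$$
Denote $A(h,\bar{\mathbf x})=\frac1r\sum_jh(x[j])\in[0,1]$. If $h^*$ realizes a sample, then by Eq. (3) it vanishes on all instances of the negative bags, and $A(h^*,\bar{\mathbf x})\ge1/r$ on every positive bag.

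---

**Algorithm 1**

**Input**: A bag sample $\{(\bar{\mathbf x}_i,y_i)\}$ with weights $v_i\ge0$ of sum $1$, and an oracle $\mathcal A$.

Set $\gamma=1/(4r)$, $T=16r$, $B=64r$. For $t=1,\ldots,T$:

1. Let $w$ be the query such that for all $h$,
$$\langle w,h\rangle=\frac{e^{\gamma}}2\sum_{i:y_i=1}v_iA(h,\bar{\mathbf x}_i)-2e^{-\gamma}\sum_{i:y_i=0}v_iA(h,\bar{\mathbf x}_i).$$
2. $g_t\leftarrow\lfloor B\,\mathcal A(w)\rfloor/B$.
3. For all $i$, $v_i\leftarrow v_i\exp\big((2y_i-1)(\gamma-A(g_t,\bar{\mathbf x}_i))\big)$.

**Output**: The classifier $\bar{\mathbf x}\mapsto\mathbb 1[\sum_tA(g_t,\bar{\mathbf x})>\gamma T]$.

---

**Lemma 7** *Assume Eq. (3). If the sample is realizable and $\mathcal A$ is one-sided-$\frac1{64r}$-optimal, then the output of Algorithm 1 has weighted error at most $1/4$.*

**Proof** Consider one round. Let $\Phi_1$ and $\Phi_0$ be the current total weights of the positive and negative bags, and let $\Phi=\Phi_0+\Phi_1$. We have $\|w\|_1\le2\Phi$. The query is negative only on instances of negative bags, where $h^*$ vanishes. Accounting for the oracle's error and for rounding,
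$$\langle w,g_t\rangle\ge\langle w,h^*\rangle-\left(\frac1{64r}+\frac1B\right)2\Phi\ge2\gamma e^\gamma\Phi_1-\frac\gamma4\Phi .$$
For $a\in[0,1]$ we have $e^{-a}\le1-a/2$ and $e^a\le1+2a$. The total weight after the update is therefore at most
$$e^\gamma\Phi_1+e^{-\gamma}\Phi_0-\langle w,g_t\rangle\le e^\gamma(1-2\gamma)\Phi_1+e^{-\gamma}\Phi_0+\frac\gamma4\Phi\le\left(e^{-\gamma}+\frac\gamma4\right)\Phi\le\left(1-\frac\gamma2\right)\Phi .$$
After $T=4/\gamma$ rounds the total weight is at most $e^{-2}<1/4$. The final weight of a misclassified bag is at least its initial weight, which proves the claim. ■

**Theorem 8** *Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension at most $d$, let $R\subseteq[r]$, and let $\psi$ satisfy Eq. (3). Given a one-sided-$\frac1{64r}$-optimal oracle, a polynomial-time algorithm learns every realizable distribution to error $\epsilon$, with probability $1-\delta$, from*
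$$O\left(\frac{dr\ln r+\ln(1/\delta)}\epsilon\right)$$
*labeled bags.*

**Proof** By Lemma 6, the outputs of Algorithm 1 lie in a class of VC-dimension $O(dr\ln r)$. Apply Lemma 7 and Theorem 5. ■

## 4. PAC-Learning for Generalized MIL

We now let $\mathcal H$ be binary, $R=\{r\}$, and $\psi$ any non-constant Boolean function with $\kappa=\kappa(\psi)<\infty$. Denote $\rho=\kappa^{-1/2}$. We first show that $\psi$ has a linear representation that tolerates small perturbations in Hellinger distance.

**Lemma 9** *There are $a\in\mathbb Z^r$ with $\|a\|_1\le33r\kappa$ and $\theta\in\mathbb Z$ such that for all $y\in\{0,1\}$, $p\in P_y$ and $s\in[0,1]^r$,*
$$\max_j\Delta(s_j,p_j)\le\rho/4\quad\Longrightarrow\quad(2y-1)(\langle a,s\rangle-\theta)>0.$$
*In particular, $\psi(z)=\mathbb 1[\langle a,z\rangle>\theta]$.*

**Proof** Let $N_y$ be the set of $s$ that satisfy the premise for some $p\in P_y$. It is compact, and it is convex since $\Delta^2$ is jointly convex. If $s\in N_1$ and $s'\in N_0$, then $\Delta(s_j,s'_j)\ge\rho/2$ for some $j$. By Eq. (1), $\|s-s'\|_\infty\ge1/(8\kappa)$. By convex separation there is a vector $b$ with $\|b\|_1=1$ and $\langle b,s-s'\rangle\ge1/(8\kappa)$ for all such pairs. Round $32r\kappa b$ to the nearest integer vector $a$. Then $\|a\|_1\le32r\kappa+r/2\le33r\kappa$, and $\langle a,s-s'\rangle\ge4r-r/2>2$. Thus some integer $\theta$ strictly separates the two sets. ■

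The pair $(a,\theta)$ depends only on $\psi$, and we take it as the representation in which $\psi$ is given to the learner. A linear function can then be maximized over $\psi^{-1}(y)$ in time polynomial in $r$ and $\kappa$, by dynamic programming over the partial sums of $\langle a,z\rangle$.

The weak learner first finds a mixture of hypotheses that is nearly consistent with the sample.

**Lemma 10** *Let $\{(\bar{\mathbf x}_i,y_i)\}_{i\in[n]}$ be realizable and let $\eta\in(0,1]$. With $J=\lceil\eta^{-2}\ln(2nr)\rceil$ calls to an $\eta$-optimal oracle, one can find $h_1,\ldots,h_J\in\mathcal H$ whose average $f$ has the following property. For every $i$ there is $p\in P_{y_i}$ with $\max_j|f(x_i[j])-p_j|\le3\eta$.*

**Proof** Identify a hypothesis with its vector of $nr$ values on the sample. Let $Z=\prod_i\psi^{-1}(y_i)$, so that $h^*\in Z$. Start with $u_0=0$. In round $t$ let $q=\sinh(\eta u_{t-1})$, coordinate-wise. Let $h_t$ be the oracle's answer to $-q$, where the weights of repeated instances are added. Let $z_t$ maximize $\langle q,z\rangle$ over $Z$, and set $u_t=u_{t-1}+h_t-z_t$. Comparing both $h_t$ and $z_t$ with $h^*$ gives $\langle q,h_t-z_t\rangle\le\eta\|q\|_1$.

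Let $\Phi_t$ be the sum of the coordinates of $\cosh(\eta u_t)$, so that $\|q\|_1\le\Phi_{t-1}$. For $|\xi|\le1$ we have $\cosh(x+\xi)\le(1+\xi^2)\cosh x+\xi\sinh x$. Hence $\Phi_t\le(1+2\eta^2)\Phi_{t-1}$, and $\eta\|u_J\|_\infty\le\ln(2nr)+2\eta^2J\le3\eta^2J$. Since $u_J/J=f-\frac1J\sum_tz_t$, the claim follows. ■

The weak learner then keeps only $O(\kappa)$ random members of this mixture.

**Theorem 11** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension at most $d$, and let $\kappa=\kappa(\psi)<\infty$. Given an $\eta$-optimal oracle with $\eta=1/(6144\kappa)$, every realizable distribution can be learned to error $\epsilon$, with probability $1-\delta$, from*
$$O\left(\frac{d\kappa\ln(2r\kappa)+\ln(1/\delta)}\epsilon\right)$$
*labeled bags, in time polynomial in $d,r,\kappa,1/\epsilon$ and $1/\delta$.*

**Proof** Given a realizable sample, apply Lemma 10. Draw $T=\lceil1024\kappa\rceil$ hypotheses independently and uniformly from $h_1,\ldots,h_J$, and let $\hat f$ be their average. Return the classifier $\mathbb 1[\sum_ja_j\hat f(x[j])>\theta]$. By Lemma 6 with $B=1$, it lies in a class of VC-dimension $O(d\kappa\ln(2r\kappa))$. We show that each bag in the sample is misclassified with probability at most $1/8$. The sample error is then at most $1/4$ with probability at least $1/2$, and Theorem 5 applies.

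Fix a bag with label $y$. Let $\sigma=2y-1$, let $p\in P_y$ be given by Lemma 10, and let $\hat p_j=\hat f(x[j])$. Set $\tau=1/(32\kappa)$. By the triangle inequality and Eqs. (1) and (2),
$$\mathbb E\,\Delta^2(\hat p_j,p_j)\le2/T+12\eta\le\tau/8.$$
For $u\ge0$ define
$$\phi_j(u)=\max\{\sigma a_j(p_j-s)\mid s\in[0,1],\ \Delta^2(s,p_j)\le u\}.$$
This function is non-decreasing, and it is concave since $\Delta^2$ is convex. Let $b_j=\phi_j(2\tau)-\phi_j(\tau)\ge0$. Then $\phi_j(u)\le\phi_j(\tau)+b_ju/\tau$ for all $u\ge0$, by monotonicity for $u\le2\tau$ and by concavity for $u\ge2\tau$.

By Markov's inequality, with probability at least $7/8$ we have $\sum_jb_j\Delta^2(\hat p_j,p_j)/\tau\le\sum_jb_j$. In that case
$$\sigma\langle a,p-\hat p\rangle\le\sum_j\phi_j\big(\Delta^2(\hat p_j,p_j)\big)\le\sum_j\phi_j(2\tau)=\sigma\langle a,p-s\rangle$$
for some $s$ with $\max_j\Delta(s_j,p_j)\le\sqrt{2\tau}=\rho/4$. By Lemma 9, $\sigma(\langle a,\hat p\rangle-\theta)\ge\sigma(\langle a,s\rangle-\theta)>0$. ■

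## 5. Lower Bounds for Black-Box Learners

Throughout this section $R=\{r\}$, $\psi$ is a non-constant Boolean function, $d\ge2$, $Q\ge1$, $\epsilon\le1/16$ and $\delta\le1/100$.

Any $d$ bags with distinct instances are shattered by the bag hypotheses of some class of $2^d$ instance hypotheses. The classical lower bounds for PAC-learning (Blumer et al., 1989; Ehrenfeucht et al., 1989) therefore give, for every $Q$,
$$m\ge c\,\frac{d+\ln(1/\delta)}\epsilon. \tag{4}$$

A bound that is polynomial in $r$ requires a limit on $Q$. An exact oracle can test whether a labeling of instances is consistent with $\mathcal H$. Hence $r^{O(d)}$ calls suffice to list all consistent labelings of the instances in $O(d\ln r)$ bags. This gives a weak learner, and by Theorem 5 a learner whose sample size is logarithmic in $r$.

### 5.1 Hiding the Target

Fix $M$ bags $\bar{\mathbf x}_1,\ldots,\bar{\mathbf x}_M$ with $Mr$ distinct instances. We identify functions on these instances with $M\times r$ arrays, and extend them by zero to the rest of $\mathcal X$. For each label $y$, fix a list $z^y_1,\ldots,z^y_K\in\psi^{-1}(y)$, with repetitions allowed. For a probability vector $\nu$ on $[K]$, let
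$$s(\nu)=\sum_{k\in[K]}\left(\sqrt{\nu(k)}-1/\sqrt K\right)^2.$$
Let $\mathcal F_L$ be the set of arrays whose $i$th row is $\sum_k\nu_i(k)z_k^{y_i}$, for some $\mathbf y\in\{0,1\}^M$ and some probability vectors $\nu_i$ with
$$\sum_is(\nu_i)\le L\qquad\text{and}\qquad\max_is(\nu_i)\le1/100. \tag{5}$$
The next lemma reduces the lower bound to covering $\mathcal F_L$ by the convex hull of a simple class.

**Lemma 12** *Assume that $L\ge\ln(16Q)$ and $100L\log(2MK+1)\le d/2$. Suppose that $G\subseteq\{0,1\}^{M\times r}$ has at most $2^{d/2}$ restrictions to any $d+1$ entries, and that $\mathcal F_L\subseteq\mathrm{conv}(G)$. Then every black-box $(m,Q)$-learner has $m>M/(32\epsilon)$.*

**Proof** Let $G^+$ consist of the arrays obtained from a member of $G$ by overwriting at most $100L$ rows with vectors from the two lists. There are at most $(2MK+1)^{100L}\le2^{d/2}$ ways to overwrite. So $G^+$ has at most $2^d$ restrictions to any $d+1$ instances, and adding any one function to it gives a class of VC-dimension at most $d$.

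Moreover, $\mathrm{conv}(G^+)$ contains all arrays of the above form that satisfy only the first condition in Eq. (5). Indeed, at most $100L$ rows violate the second condition. Replace their $\nu_i$ by the uniform vector, and write the resulting array as the mean of a random member of $G$. Then overwrite each of these rows by $z^{y_i}_k$, with $k$ drawn from the original $\nu_i$.

**The instance:** Draw $\mathbf y\in\{0,1\}^M$ and $\mathbf k\in[K]^M$ uniformly and independently. Let $h^*$ have rows $z^{y_i}_{k_i}$, and let $\mathcal H=G^+\cup\{h^*\}$. The distribution gives mass $16\epsilon/M$ to each $(\bar{\mathbf x}_i,y_i)$. The remaining mass is on one further bag of new instances, labeled $\psi(0,\ldots,0)$. This distribution is realized by $h^*$, and it does not depend on $\mathbf k$.

Fix an exact oracle $\mathcal A_0$ for $G^+$. Call a query $w$ *revealing* if $\langle w,h^*\rangle>\max_{g\in G^+}\langle w,g\rangle$. Let $\mathcal A$ return $h^*$ on revealing queries and agree with $\mathcal A_0$ on the others. Then $\mathcal A$ is exact for $\mathcal H$.

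**A fixed query is rarely revealing:** Fix $\mathbf y$ and $w$, and let $E$ be the event that $w$ is revealing. Suppose that $\mathbb P[E]\ge e^{-L}$. Let $\nu$ be the law of $\mathbf k$ given $E$, let $\nu_i$ be its marginals, and let $\mu$ be uniform on $[K]$. The squared Hellinger distance is at most the relative entropy, and entropy is subadditive. Therefore
$$\sum_is(\nu_i)\le\sum_i\mathrm{KL}(\nu_i\|\mu)\le\mathrm{KL}(\nu\|\mu^M)=\ln(1/\mathbb P[E])\le L.$$
Thus $f=\mathbb E[h^*\mid E]$ lies in $\mathrm{conv}(G^+)$. But the definition of $E$ gives $\langle w,f\rangle>\max_{g\in G^+}\langle w,g\rangle$, a contradiction. Hence $\mathbb P[E]<e^{-L}$.

**The learner fails:** Suppose that $m\le M/(32\epsilon)$, and fix $i\in[M]$. Run the learner with $\mathcal A_0$, and evaluate its classifier on $\bar{\mathbf x}_i$. With probability at least $1/2$ this bag is absent from the sample, and then the prediction is independent of $y_i$. So the prediction is wrong with probability at least $1/4$.

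Given $\mathbf y$, the queries in this run are independent of $\mathbf k$. The probability that one of them is revealing is thus at most $Qe^{-L}\le1/16$. If none is revealing, the run with $\mathcal A$ is identical. Hence with $\mathcal A$ the expected fraction of the $M$ bags that are misclassified is at least $3/16$. With probability at least $1/8$ this fraction exceeds $1/16$, and then the error exceeds $\epsilon$. The same holds for some fixed $(\mathbf y,\mathbf k)$, contradicting $\delta\le1/100$. ■

### 5.2 Small Classes with Large Convex Hulls

A *dictionary* is a finite set $\mathcal D\subseteq[0,1]^n$ that contains $0$. We say that $f$ has *weight at most $W$* if $f=\sum_{g\in\mathcal D}\alpha_gg$ with $\alpha_g\ge0$ and $\sum_g\alpha_g\le W$. The following lemma is a version of Maurey's sampling argument (Pisier, 1981). We need exact containment rather than approximation, because the oracle is exact.

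**Lemma 13** *For every dictionary $\mathcal D\subseteq[0,1]^n$ and every $W\ge1$ there is $G\subseteq\{0,1\}^n$ with*
$$\ln|G|\le CW\ln(2nW)\ln(2|\mathcal D|),$$
*such that $\mathrm{conv}(G)$ contains every $f$ of weight at most $W$ with $\|f\|_\infty\le3/4$.*

**Proof** Let $T=\lceil C_1W\ln(2nW)\rceil$ for a large constant $C_1$. Let $G_0$ consist of $\mathcal D$, together with those vectors $\frac{9W}{8T}(g_1+\cdots+g_T)$, $g_t\in\mathcal D$, that lie in $[0,1]^n$. Let $G$ consist of the level sets $\mathbb 1[g\ge u]$, for $g\in G_0$ and $u\in(0,1]$. Each $g\in G_0$ has at most $n+1$ level sets and lies in their convex hull. So $G$ has the claimed size, and it suffices to show that $f\in\mathrm{conv}(G_0)$.

Fix $w\in\mathbb R^n$ and let $b=\langle w,f\rangle$. We need some $g\in G_0$ with $\langle w,g\rangle\ge b$. Assume that no member of $\mathcal D$ has this property. In particular $b>0$. Draw $g_1,\ldots,g_T$ independently from a distribution on $\mathcal D$ with mean $f/W$, and let $\hat g=\frac{9W}{8T}\sum_tg_t$. The variable $\langle w,\hat g\rangle$ has mean $9b/8$ and is at most $9Wb/8$. So it is at least $b$ with probability at least $1/(9W)$.

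Each coordinate of $\hat g$ has mean at most $27/32$, and is a sum of independent variables in $[0,\frac{9W}{8T}]$. By the Chernoff bound, $\mathbb P[\hat g\notin[0,1]^n]\le ne^{-cT/W}<1/(9W)$. Thus some outcome of $\hat g$ is as required. ■

We will use two elementary facts.

**(F1)** If $e_1,\ldots,e_N\in\{\pm1\}^N$ are orthogonal, then $\mathrm{conv}\{\pm e_l\}$ contains the Euclidean unit ball. Indeed, if $u=\sum_l\alpha_le_l$ then $\sum_l|\alpha_l|\le(N\sum_l\alpha_l^2)^{1/2}=\|u\|_2$.

**(F2)** Let $\tau>0$. A finite sequence of non-negative numbers with sum $\sigma$ can be partitioned into at most $1+2\sigma/\tau$ intervals, each of which is a singleton or has sum at most $\tau$. Indeed, in such a partition with the fewest intervals, any two adjacent intervals together have sum above $\tau$.

Let $K'$ be the power of two in $[K,2K)$. Let $e_1,\ldots,e_{K'}$ be the rows of a Hadamard matrix whose first row is all ones. Let $\mathcal S_K$ be the family of sets $\{k\in I\mid e_l(k)=\xi\}$, where $I\subseteq[K]$ is an interval, $l\in[K']$ and $\xi\in\{\pm1\}$. This family contains all intervals and the empty set, and $|\mathcal S_K|\le4K^3$.

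**Lemma 14** *Let $I\subseteq[K]$ be an interval, let $\varphi:I\to[0,\infty)$, and let $t=\sum_{k\in I}(\sqrt{\varphi(k)}-1)^2$. Take as a dictionary the indicators of the members of $\mathcal S_K$ that are contained in $I$. Then*

1. *$\varphi$ has weight at most $2+38t$.*
2. *$\varphi=\beta+\varphi'$, where $\beta\in[0,1]$ is a constant and $\varphi'$ has weight at most $6\sqrt t+56t$.*

**Proof** Suppose first that $t\le1/9$. Then $|\varphi(k)-1|\le3|\sqrt{\varphi(k)}-1|$ for all $k$. So $\varphi=(1-3\sqrt t)+3\sqrt t\,(1+u)$ for some $u$ with $\|u\|_2\le1$. Extend $u$ by zeros to $[K']$. By (F1), on $I$ the function $1+u$ is a convex combination of the functions $1\pm e_l$, each of which is twice a dictionary element. This proves claim 2 in this case, and shows that $\varphi$ has weight at most $1+3\sqrt t\le2$.

For general $t$, apply (F2) to the numbers $(\sqrt{\varphi(k)}-1)^2$ with $\tau=1/9$. This gives at most $1+18t$ intervals. An interval with sum at most $1/9$ contributes weight at most $2$. A singleton $\{k\}$ contributes $\varphi(k)\le2+2(\sqrt{\varphi(k)}-1)^2$. This proves claim 1. For $t>1/9$, claim 2 follows with $\beta=0$. ■

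The last lemma is the source of the factor $\ln r$ for classical MIL. It uses a sparse random set system, as do the lower bounds of Komlós et al. (1992) for $\epsilon$-nets and of Eisenstat and Angluin (2007) for unions of classes.

**Lemma 15** *For every sufficiently large $k$ there is a class $\mathcal C\subseteq\{0,1\}^k$ of VC-dimension at most $13$ such that $[0,\frac{\ln k}{2k}]^k\subseteq\mathrm{conv}(\mathcal C)$.*

**Proof** Let $q=(\ln k)/k$. Let $\mathcal C$ consist of $k^6$ independent random vectors with independent Bernoulli($q$) coordinates. If $14$ points are shattered, then two different members of $\mathcal C$ have $13$ ones in common. This has probability at most $k^{12}(kq^2)^{13}=(\ln k)^{26}/k$, which tends to zero.

Fix $w\in\mathbb R^k$, let $w_+$ be its positive part, and let $b=\|w_+\|_1$. A random vector $g$ vanishes wherever $w<0$ with probability at least $(1-q)^k\ge k^{-2}$. Independently of this, $\langle w_+,g\rangle$ has mean $qb$ and is at most $b$, so it is at least $qb/2$ with probability at least $q/2$. Thus the half-space $\{g\mid\langle w,g\rangle\ge qb/2\}$ has probability at least $k^{-3}$.

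By Sauer's lemma, half-spaces induce at most $2^{(k+1)^2}$ subsets of $\{0,1\}^k$. So with probability at least $1-2^{(k+1)^2}e^{-k^3}$, the class $\mathcal C$ meets all of the half-spaces above. Since $qb/2$ is the maximum of $\langle w,\cdot\rangle$ over $[0,q/2]^k$, this gives the containment. ■

### 5.3 Classical MIL

We can now show that Theorem 8 is tight.

**Theorem 16** *There are absolute constants $C,c>0$ such that the following holds. If $\psi=\mathrm{OR}$ and $d\ge C\ln(2Q)\ln^5(dr)$, then every black-box $(m,Q)$-learner has*
$$m\ge c\,\frac{dr\ln r+\ln(1/\delta)}\epsilon .$$

**Proof** By Eq. (4), we may assume that $r$ exceeds a large constant, and it suffices to prove $m\ge c\,dr\ln(r)/\epsilon$. For small constants $c_1,c_2$, set
$$\Lambda=\ln(dr),\qquad L=\frac{c_1d}{\Lambda^5},\qquad n=\left\lfloor\frac{r\ln r}4\right\rfloor,\qquad b=\lfloor c_2d\rfloor,\qquad M=bn .$$
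We choose the constant $C$ of the theorem last, so that $L\ge\ln(16Q)$ and $d$ is large. Let $K=r$, let $z^1_k$ be the $k$th unit vector, and let $z^0_k=0$. Since $M\le dr\Lambda$, the condition $100L\log(2MK+1)\le d/2$ holds for small $c_1$.

Let $f\in\mathcal F_L$. A row with $y_i=0$ is zero. A row with $y_i=1$ equals $\varphi_i/r$, where $\varphi_i=r\nu_i$ and $\sum_k(\sqrt{\varphi_i(k)}-1)^2=r\,s(\nu_i)$. Apply claim 2 of Lemma 14 to each such row. We get $f=f_1+f_2$, where each row of $f_1$ is a constant in $[0,1/r]$. Let $\mathcal D$ consist of the arrays that are the indicator of a member of $\mathcal S_r$ in one row, and zero in the others. By the Cauchy-Schwarz inequality, $f_2$ has weight at most
$$\frac1r\sum_i\left(6\sqrt{r\,s(\nu_i)}+56\,r\,s(\nu_i)\right)\le6\sqrt{ML/r}+56L\le\frac{62\sqrt{c_1}\,d}{\Lambda^2}.$$

**Covering $2f_1$:** Divide the rows into $b$ blocks of size $n$. Let $G_1$ consist of the binary arrays with constant rows whose pattern on each block belongs to the class of Lemma 15, with $k=n$. Since $n\ge r$, we have $\frac{\ln n}{2n}\ge\frac2r$. Hence $2f_1\in\mathrm{conv}(G_1)$. The VC-dimension of $G_1$ is at most $13b$. By Sauer's lemma it has at most $(e(d+1)/(13b))^{13b}$ restrictions to any $d+1$ entries. This is at most $2^{d/4}$ for small $c_2$.

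**Covering $2f_2$:** By the second condition in Eq. (5), $0\le2f_2\le2f\le2(r^{-1/2}+1/10)^2\le3/4$. Apply Lemma 13 with $W=124\sqrt{c_1}\,d/\Lambda^2\ge1$. Both logarithmic factors in that lemma are $O(\Lambda)$. We get a class $G_2$, which does not depend on $f$, with $2f_2\in\mathrm{conv}(G_2)$ and $\ln|G_2|=O(\sqrt{c_1}\,d)$. For small $c_1$ we have $|G_2|\le2^{d/4}$.

The class $G=G_1\cup G_2$ has at most $2^{d/2}$ restrictions to any $d+1$ entries, and $f=\frac12(2f_1)+\frac12(2f_2)\in\mathrm{conv}(G)$. Lemma 12 gives $m>M/(32\epsilon)\ge c\,dr\ln(r)/\epsilon$. ■

### 5.4 Generalized MIL

For an arbitrary bag function, Theorem 11 is tight up to logarithmic factors. We state the bound with a parameter $\lambda$, so that it also covers $\kappa(\psi)=\infty$. The case $\lambda=\kappa(\psi)$ gives the matching bound.

**Theorem 17** *There are absolute constants $C,c>0$ such that the following holds. Let $\lambda$ be a real number with $\frac12\le\lambda\le\kappa(\psi)$, and let $\Lambda=\ln(2dr\lambda)$. If $d\ge C\ln(2Q)\Lambda^5$, then every black-box $(m,Q)$-learner has*
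$$m\ge\frac c\epsilon\left(\frac{d\lambda}{\Lambda^5}+\ln\frac1\delta\right).$$

The proof is given in Appendix A. If $\psi$ is not a linear threshold function, then $\kappa(\psi)=\infty$ by Lemma 9. Taking $\lambda=\exp(d^{1/7})$ then shows that $\max\{m,Q\}\ge\exp(d^{1/7})$ for all sufficiently large $d$. This applies already to Parity on bags of size two. More generally, we obtain the following characterization.

**Corollary 18** *For each $r\ge2$ let $\psi_r:\{0,1\}^r\to\{0,1\}$ be non-constant. The following are equivalent.*

1. *There are black-box learners for the functions $\psi_r$ with $m$ and $Q$ polynomial in $d,r,1/\epsilon$ and $1/\delta$.*
2. *$\kappa(\psi_r)$ is bounded by a polynomial in $r$.*
3. *$\psi_r(z)=\mathbb 1[\langle a,z\rangle>\theta]$ for some $\theta$ and some $a\in\mathbb Z^r$, with $\|a\|_1$ bounded by a polynomial in $r$.*

**Proof** Claim 2 implies claim 1 by Theorem 11, and it implies claim 3 by Lemma 9. If claim 3 holds, then $\langle a,p-q\rangle\ge1$ for all $p\in P_1$ and $q\in P_0$. So $\|p-q\|_\infty\ge1/\|a\|_1$, and Eq. (1) gives $\kappa(\psi_r)\le\|a\|_1^2$.

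Finally, assume claim 1. For $\epsilon=1/16$ and $\delta=1/100$ we have $m,Q\le(dr)^b$ for some constant $b$. Take $\lambda=\min\{\kappa(\psi_r),(dr)^b\}$ and $d=C_br$, where $C_b$ is a large integer that depends only on $b$. Then Theorem 17 applies and gives $m>\lambda$. Hence $\kappa(\psi_r)<(C_br^2)^b$. ■

## 6. Conclusions

We have determined how many bags are needed for efficient realizable MIL when the hypothesis class is available through a single-instance learner. The results can be summarized as follows, where $d$ is the dimension of the instance class and $r$ is the bag size. For polynomially many oracle calls, the lower bounds apply once $d$ exceeds a poly-logarithmic function of the other parameters.

- For classical MIL the sample complexity of efficient black-box learning is $\Theta((dr\ln r+\ln(1/\delta))/\epsilon)$. The upper bound uses a one-sided oracle with accuracy of order $1/r$, and the lower bound holds even with an exact oracle.
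- For a Boolean bag function $\psi$ with a polynomially bounded condition number, it is $\tilde\Theta(d\kappa(\psi)/\epsilon)$.
- If a bag is positive when at least $k$ of its instances are positive, it is $\tilde\Theta(dr\min\{k,r-k+1\}/\epsilon)$.
- Efficient black-box learning is possible exactly for linear threshold functions with polynomially bounded integer weights.

Several questions remain open. One is to close the logarithmic gap for general bag functions. Another is to find the full trade-off between the number of bags and the number of oracle calls. It would also be interesting to know whether the factor $r$ is necessary for some explicit class, under a standard hardness assumption.

## Appendix A. Proof of Theorem 17

By Eq. (4) we may assume that $\lambda\ge2500$, and it suffices to prove $m\ge c\,d\lambda/(\epsilon\Lambda^5)$. For a small constant $c_1$, set
$$\rho=\lambda^{-1/2}\le\frac1{50},\qquad L=\frac{c_1d}{\Lambda^5},\qquad M=\lfloor L\lambda\rfloor,\qquad K=\lceil8r\lambda\rceil.$$
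We choose the constant $C$ of the theorem last, so that $L\ge\ln(16Q)$. The logarithms of $M$, $K$ and $r$ are $O(\Lambda)$, and the implicit constants below do not depend on $c_1$. We will choose the two lists, and a dictionary of size $e^{O(\Lambda)}$ in which every member of $\mathcal F_L$ has weight $O(\Lambda^3L)$.

**Choosing the lists.** Since $\lambda\le\kappa(\psi)$, there are $p^0\in P_0$ and $p^1\in P_1$ with $\Delta(p^0_j,p^1_j)\le\rho$ for all $j$. Write $p=p^0$. Complementing a coordinate in $\psi$, in the lists and in all arrays preserves the hypotheses of Lemma 12. We may therefore assume that $p_j\le1/2$ for all $j$.

Draw $z^y_1,\ldots,z^y_K$ independently from a distribution on $\psi^{-1}(y)$ with mean $p^y$, and let $\bar z^y$ be their average. By Eq. (2), $\mathbb E\sum_{y,j}\Delta^2(\bar z^y_j,p^y_j)\le2r/K\le\rho^2/4$. So with probability at least $3/4$,
$$\Delta(\bar z^y_j,p_j)\le2\rho\qquad\text{for all }y,j. \tag{6}$$
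A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, and so $\mathbb P[X>2\mathbb EX+u]\le e^{-u}$. By a union bound, with probability at least $3/4$,
$$\sum_{k\in I}z^y_k[j]\le2|I|p^y_j+\ln(8rK^2)\qquad\text{for all }y,j\text{ and all intervals }I\subseteq[K]. \tag{7}$$
Fix lists that satisfy both Eq. (6) and Eq. (7).

Let $f\in\mathcal F_L$ be given by $\mathbf y$ and $\nu_1,\ldots,\nu_M$. Denote $s_i=s(\nu_i)$ and $\sigma_i=s_i+\rho^2$, so that $\sum_i\sigma_i\le2L$. The triangle inequality in $\ell_2$, on the indices $k$ with $z^{y_i}_k[j]=1$, gives
$$\sqrt{f_{ij}}\le\sqrt{\bar z^{y_i}_j}+\sqrt{s_i}\le\sqrt{1/2}+2\rho+1/10 .$$
Hence $\|f\|_\infty\le3/4$.

**Grouping the columns.** Let $\ell_0=\lceil\log\lambda\rceil$. For $1\le\ell<\ell_0$, group $\ell$ consists of the columns $j$ with $2^{-\ell-1}<p_j\le2^{-\ell}$. Group $\ell_0$ consists of the columns with $p_j\le2^{-\ell_0}$. We decompose $f$ on each group separately. Dictionary elements are zero outside the entries on which we define them.

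Fix a group $J$ with index $\ell$, and let $\pi=2^{-\ell}$. Then $\rho^2\le2\pi$ and $\pi K\ge1$. By Eq. (6) and the choice of $p^y$, for all $j\in J$ and both labels $y$,
$$p^y_j\le16\pi,\qquad\bar z^y_j\le16\pi,\qquad|\bar z^y_j-p_j|\le10\rho\sqrt\pi. \tag{8}$$

Define a matrix $U$ with rows indexed by $(i,j)\in[M]\times J$, and columns indexed by $(i,y,k)\in[M]\times\{0,1\}\times\{0,\ldots,K\}$. Its entries are
$$U_{(i,j),(i,y,0)}=\frac{\bar z^y_j-p_j}\rho,\qquad U_{(i,j),(i,y,k)}=\frac{2z^y_k[j]}{\sqrt K}\quad(k\in[K]),$$
and all other entries are zero. By Eq. (8), each row has squared norm at most $2(100\pi+64\pi)$. Add zero columns until their number $N$ reaches the next power of two.

Multiply the columns of an $N\times N$ Hadamard matrix by independent random signs. By Hoeffding's inequality and a union bound, for some choice of signs its rows $e_1,\ldots,e_N$ satisfy
$$\|Ue_l\|_\infty\le C_0\sqrt{\pi\Lambda}\qquad\text{for all }l\in[N],$$
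where $C_0\ge1$ is an absolute constant. These rows are orthogonal, and neither they nor $U$ depend on $f$. Set $\tau=\pi/(4C_0^2\Lambda)$, so that $\sqrt\tau\,\|Ue_l\|_\infty\le\pi/2$.

Apply (F2) to $\sigma_1,\ldots,\sigma_M$. This partitions the rows of $f$ into at most $1+4L/\tau$ intervals. Call an interval *light* if its sum is at most $\tau$. Every other interval is a single *heavy* row with $\sigma_i>\tau$. If $\ell=\ell_0$, then $\sigma_i\ge\rho^2\ge\pi>\tau$, so there are no light intervals.

**Case 1: A heavy row $i$.** Let $\varphi=K\nu_i$, so that $\sum_k(\sqrt{\varphi(k)}-1)^2=Ks_i$. Divide $[K]$ into $\lceil\pi K\rceil$ intervals of length at most $1/\pi$, and apply claim 1 of Lemma 14 to each. We get $\varphi=\sum_S\alpha_S\mathbb 1_S$, with $\alpha_S\ge0$ and $\sum_S\alpha_S\le4\pi K+38Ks_i$. Here each $S\in\mathcal S_K$ lies in an interval of length at most $1/\pi$. Row $i$ of $f$ equals
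$$\frac1K\sum_S\alpha_S\sum_{k\in S}z^{y_i}_k .$$
By Eqs. (7) and (8), each inner sum is at most $B=32+\ln(8rK^2)=O(\Lambda)$ in every column of $J$.

Include in the dictionary the vectors $\frac1B\sum_{k\in S}z^y_k$, for all such $S$ and both $y$, restricted to $J$ and placed in any single row. Then on $J$, row $i$ has weight at most $B(4\pi+38s_i)$. This is $O(\Lambda^2\sigma_i)$, since $\pi=O(\Lambda\tau)$ and $\tau<\sigma_i$. The heavy rows together have weight $O(\Lambda^2L)$.

**Case 2: A light interval $I$.** Let $v_{ik}=\sqrt{\nu_i(k)}-1/\sqrt K$, so that $\nu_i(k)=1/K+2v_{ik}/\sqrt K+v_{ik}^2$. Define $u\in\mathbb R^N$ by $u_{(i,y_i,0)}=\rho$ and $u_{(i,y_i,k)}=v_{ik}$, for $i\in I$ and $k\in[K]$, with all other coordinates zero. Then $\|u\|_2^2=\sum_{i\in I}\sigma_i\le\tau$, and for $(i,j)\in I\times J$,
$$f_{ij}=p_j+(Uu)_{ij}+\sum_kv_{ik}^2\,z^{y_i}_k[j]. \tag{9}$$

Include in the dictionary each vector $z^y_k$, restricted to $J$ and placed in any single row. The last term of Eq. (9) then has weight at most $\sum_{i\in I}s_i$.

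By (F1), the array $(p_j+(Uu)_{ij})$ on $I\times J$ is a convex combination of the arrays $(p_j\pm\sqrt\tau\,(Ue_l)_{ij})$. Since $\ell<\ell_0$, we have $\pi/2<p_j\le\pi$, so the entries of these arrays lie in $[0,2\pi]$. Include them in the dictionary, divided by $2\pi$, for every $l$, both signs and every interval $I\subseteq[M]$. The first two terms of Eq. (9) then have weight at most $2\pi$. The light intervals together have weight at most $L+2\pi(1+4L/\tau)=O(\Lambda L)$.

**Combining the cases.** Let $\mathcal D$ consist of $0$ and all the elements included above, over all $\ell_0=O(\Lambda)$ groups. This dictionary does not depend on $f$, and $\ln|\mathcal D|=O(\Lambda)$. Every $f\in\mathcal F_L$ has weight $O(\Lambda^3L)$ and satisfies $\|f\|_\infty\le3/4$. By Lemma 13 there is a class $G$ with $\mathcal F_L\subseteq\mathrm{conv}(G)$ and
$$\ln|G|=O(\Lambda^5L)=O(c_1d).$$
For small $c_1$ we have both $|G|\le2^{d/2}$ and $100L\log(2MK+1)\le d/2$. Lemma 12 now gives
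$$m>\frac M{32\epsilon}\ge\frac{c_1d\lambda}{64\,\epsilon\Lambda^5},$$
which is the required bound. ■
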